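# Solving the KPZ Equation without Counterterms via Misspecified Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baptista, Calvello, Darcy, Owhadi, Stuart and Yang proposed to define solutions of singular stochastic PDEs by minimizing a weak residual with reproducing kernel penalties. They asked whether the minimizers converge as the penalties are removed. We answer this affirmatively for the Kardar–Parisi–Zhang (KPZ) equation on the circle, for an explicit class of losses. The gradient is regularized by a spatially analytic kernel, such as one with Gaussian spectrum, and is coupled to the solution in a suitable weak norm. The residual is measured in a negative Sobolev norm of mixed order. The loss contains no counterterm, and the noise is not mollified. On every finite time interval, all global minimizers converge in probability, in a negative Sobolev norm, to the Cole–Hopf solution after a deterministic height shift. We also bound the error of approximate minimizers, and show that minimizing to within a fixed factor need not suffice. Finally, we prove convergence of the single-field method with finitely many test functions, for a Gaussian spectrum and explicit discretization parameters.

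## 1. Introduction

### 1.1. Setting and Literature Review

We study the KPZ equation
$$
\partial_tu-\partial_x^2u-(\partial_xu)^2=\xi\quad\text{in }\Omega=(0,T)\times\mathbb T,\qquad u(0)=u_0. \tag{1.1}
$$
Here $\xi=\partial_tW$ is space-time white noise, $T<\infty$ is arbitrary, and $u_0\in C^{2/5}(\mathbb T)$ is deterministic. The gradient of the solution is a distribution, so its square has no classical meaning. The accepted solution is the Cole–Hopf solution [4], given by the Itô equation
$$
u^*=\log Z,\qquad dZ=\partial_x^2Z\,dt+Z\,dW,\qquad Z(0)=e^{u_0}.
$$

Hairer [14] and Gubinelli and Perkowski [12] recover $u^*$ pathwise from the noise and finitely many renormalized polynomials of it. In equilibrium, convergence in law of Fourier–Galerkin approximations follows from [10, 13]. Sharp rates under mollification of the noise are obtained in [9]. In these works the approximation is a prescribed causal evolution.

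Kernel methods instead choose the approximation by optimization [3, 6]. Baptista et al. [2] adapted them to rough forcing by using a negative Sobolev loss. They proved convergence when the solution lies outside the reproducing kernel Hilbert space (RKHS), provided that a small residual implies a small error. Hypotheses of this kind also underlie nonlinear Tikhonov regularization with oversmoothing penalties [16]. See [5] for recent work on misspecified kernels, and [8] for deterministic equations in which the residual does not select the intended solution.

That stability hypothesis fails for singular equations. Section 5 of [2] therefore introduces a generalized problem, in which the irregular arguments of the nonlinearity have their own regularizers. It shows that minimizers exist and asks whether they converge, naming the KPZ and $\Phi^4_3$ equations. To our knowledge, no convergence result was available for KPZ.

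The difficulty is that a minimizer sees the whole noise path. It can add small oscillations correlated with the noise, and the nonlinearity turns these into a macroscopic force. A related effect drives the support theorems for singular equations [7, 15]. In our problem such oscillations cost no more than a fixed fraction of the minimal loss. We must show that the optimizer gains nothing by using them.

### 1.2. Contributions and Outline

**Continuum problem.** We use the instance of the generalized problem in which $\partial_xu$, the only argument of the nonlinearity, has a regularizer $v$. Define the integrated residual
$$
R(u,v)(t)=u(t)-u_0-\int_0^t(\partial_x^2u+v^2)\,dr-W(t).
$$
For $\gamma>0$, we minimize over $(u,v)\in\mathcal H_K\times\mathcal H_{K_1}$ the loss
$$
J_\gamma(u,v)=\|R(u,v)\|_{L^2H^{-s}}^2+\|v-\partial_xu\|_\Gamma^2+\gamma\big(\|u\|_{K}^2+\|v\|_{K_1}^2\big). \tag{1.2}
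$$
The first term measures the PDE residual in a Sobolev norm of order $-1$ in time and $-s$ in space. This norm is dual to $\|\partial_t\varphi\|_{L^2H^s}$ on test functions with $\varphi(T)=0$, so the initial condition is imposed weakly. The other norms are specified in Assumption H.

**Discretized problem.** We also consider the single-field method of [2]. There $v=\partial_xu$, and the residual is tested against finitely many functions.

**Contributions.**

- **(T1)** Under Assumption H, all global minimizers of (1.2) converge to $u^*$, up to a deterministic function of time. The error of an approximate minimizer is controlled by its excess over the minimal loss (Theorem 2.2).
- **(T2)** We prove a global stability theorem for the Galerkin KPZ system under bounded, possibly anticipating controls concentrated at the cutoff frequency (Theorem 2.3).
- **(T3)** For exponentially decaying spectra, a loss within any fixed factor $1+\kappa$ of the minimum, up to a negligible error, does not imply convergence to $u^*$ (Proposition 3.4).
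- **(C1)** The discretized problem converges for a Gaussian spectrum, an explicit choice of $\gamma$, and a sufficiently fine time grid (Theorem 4.1).

The expansion in Section 3 follows [12, 14]. Treating a resonant product as a random operator is an idea from [11, 12]. Subtracting a linear solution before applying the Cole–Hopf transform appears in [12, 18]. The new ingredients are the uniformity over anticipating controls and the variational argument that identifies the optimal control.

**Outline.** Section 2 proves (T1) from (T2). Section 3 proves (T2) and (T3), and Section 4 proves (C1). Appendix A contains the Gaussian estimates.

### 1.3. Notation

The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its uniform probability measure. We write $e_k=e^{ikx}$ and $\langle k\rangle=\max(1,|k|)$. The Fourier coefficients of $f$ are $f_k$, and its spatial mean is $\operatorname{av}(f)$. The noise is normalized by $\mathbb E|W_k(t)|^2=t$. The projection onto $|k|\le M$ is $\Pi_M$, and $\Pi_M^\perp=1-\Pi_M$. For the main cutoff $N$ we write $\Pi=\Pi_N$.

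We abbreviate $L^p(0,T;B)$ to $L^pB$, and $\|\cdot\|$ denotes the norm of $L^2(0,T)$. Functions of time vanish for $t<0$, and $*$ is convolution in time. Set
$$
P_t=e^{t\partial_x^2},\qquad \mathcal If(t)=\int_0^tP_{t-r}f(r)\,dr,\qquad \mathcal G=\partial_x\mathcal I,\qquad G_k(t)=ike^{-k^2t}1_{t>0}.
$$
The linear solution $\mathcal X$ has coefficients $\mathcal X_k=G_k*dW_k$, and $X=\Pi\mathcal X$.

The symbols $O_P$ and $o_P$ denote boundedness and convergence to zero in probability, as $N\to\infty$ or $\gamma\to0$. We allow an exceptional event of vanishing probability. A bound stated for a class of functions holds pathwise, with one random constant for the whole class. No adaptedness or measurable selection is therefore needed.

## 2. The Continuum Problem

**Assumption H.** Let $s>1/2$, let $q\ge2$ be an integer, and let $\sigma>0$. Let $(\psi_k)_{k\in\mathbb Z}$ be even, with $\psi_0=0$ and $\psi_{k+1}-\psi_k\ge\sigma$ for $k\ge0$.

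- **(H1)** $\mathcal H_K$ is the Sobolev (Matérn) space $H^q(\Omega)$.
- **(H2)** $\|v\|_{K_1}^2=\sum_ke^{\psi_k}\|v_k\|_k^2$, where $\|f\|_k^2=\|f\|^2+\langle k\rangle^{-4}\|f'\|^2$.
- **(H3)** $\|f\|_\Gamma^2=\sum_ke^{-\ell\psi_k}\|f_k\|^2$, where
$$0<\ell\le\ell_0:=\frac{2s-1}{2s+2q(2s+5)}.$$

The choices $\psi_k=\sigma k^2$ and $\psi_k=\sigma|k|$ give the spectra of the periodic Gaussian and Poisson kernels. In time, mode $k$ has a kernel of Matérn-$1/2$ type with correlation time $\langle k\rangle^{-2}$. None of these norms depends on $\gamma$.

### 2.1. Existence of Minimizers

**Proposition 2.1.** *Under Assumption H, almost surely $J_\gamma$ attains its minimum for every $\gamma>0$.*

*Proof.* The loss is finite because $W\in L^2H^{-s}$. A minimizing sequence is bounded, so it has a weakly convergent subsequence. Since $\mathcal H_{K_1}$ embeds compactly in $C(\overline\Omega)$, the squares $v^2$ converge uniformly along this subsequence. Each term of (1.2) is then the squared norm of a weakly convergent sequence, and lower semicontinuity applies. ∎

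### 2.2. Convergence to the Cole–Hopf Solution

Put $\mu=\gamma^{\ell/(1+\ell)}$. For a function $c$ of time, define
$$
\operatorname{Err}_c(u,v)=\|u-c-u^*\|_{L^2H^{-s}}+\|v-\partial_xu^*\|_{L^2H^{-s}}.
$$

**Theorem 2.2 (Convergence).** *Let Assumption H hold. Then $\min J_\gamma=O_P(\mu)$ as $\gamma\to0$. There are deterministic functions $c_\gamma(t)$ such that all pairs with excess $\mathcal E:=(J_\gamma(u,v)-\min J_\gamma)/\mu\le1$ satisfy*
$$
\operatorname{Err}_{c_\gamma}(u,v)\le O_P(1)\sqrt{\mathcal E}+o_P(1).
$$
*In particular, uniformly over all global minimizers, $u^\gamma-c_\gamma\to u^*$ and $v^\gamma\to\partial_xu^*$ in $L^2H^{-s}$ in probability.*

The shift $c_\gamma$ does not enter the optimization, and the gradient needs no shift.

To prove the theorem, we regard every $v$ as the output of a controlled evolution. Let
$$
H[v]=P_tu_0+\int_0^tP_{t-r}\,dW+\mathcal I(v^2),\qquad U[v]=\partial_xH[v].
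$$
Then $R(H[v],v)=0$ and
$$
U[v]_k=\mathcal X_k+G_k*\big((v^2)_k+u_{0,k}\delta_0\big). \tag{2.1}
$$
For any $u$, the defect $D=u-H[v]$ satisfies $D-\int_0^t\partial_x^2D=R(u,v)$. Hence $D=R+\partial_x^2\mathcal IR$, and
$$
\|D_k\|\le2\|R_k\|. \tag{2.2}
$$
Setting $y=\Pi U[v]$ and $h=v-y$, we obtain
$$
y=P_t\Pi\partial_xu_0+X+\Pi\mathcal G\big((y+h)^2\big). \tag{2.3}
$$
We call $h$ the *control*. For fixed $\rho>1$, we measure it by
$$
\nu_n=\big||n|-N\big|,\qquad \eta_h(t)^2=\sum_n\rho^{\nu_n}|h_n(t)|^2,\qquad |h|_N=\|\eta_h\|.
$$
A family of controls $h^\circ$ is *diagonal* if $h^\circ_n=T_n\mathcal X_n$, where $T_n=T_{-n}$ are deterministic real contractions on $L^2(0,T)$, and $\mathbb E|h^\circ|_N^2$ is uniformly bounded. From now on, $\epsilon=10^{-3}$.

**Theorem 2.3 (Stability).** *Fix $\rho>1$, $s>1/2$ and $\Lambda<\infty$. With probability tending to one as $N\to\infty$, equation (2.3) has a unique solution $y^h$ on $[0,T]$ for every real $h$ with $|h|_N\le\Lambda$. Write $v^h=y^h+h$. The following hold uniformly over these controls.*

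1. *$\|y^h-X\|_{L^3L^4}=O_P(N^{2\epsilon})$.*
2. *For each diagonal family $h^\circ$, there are deterministic functions $c$ such that*
$$\operatorname{Err}_c(H[v^h],v^h)\le O_P(1)\,|h-h^\circ|_N+o_P(1).$$

The proof is in Section 3. Since $\Lambda$ is arbitrary, it may be replaced by any $O_P(1)$ random variable, here and below. Part 1, (2.1) and the bound $\|G_k\|\le1$ imply
$$
\|v^h\|_{L^2L^2}^2=O_P(N),\qquad \|\Pi^\perp H[v^h]\|_{L^2H^{-s}}=O_P(N^{1/2-s}). \tag{2.4}
$$

### 2.3. The Cost of Regularization

Let $d_k=\psi_k-(1+\ell)^{-1}\log(1/\gamma)$. Let $N$ be the largest $k\ge0$ with $d_k\le0$, and let $\rho=e^{\ell\sigma/2}$. Then
$$
e^{\ell|d_k|}\gtrsim\rho^{2\nu_k},\qquad \mu\le\rho^{-2N},\qquad N\le\sigma^{-1}\log(1/\gamma).
$$
The normalized loss is
$$
J_\gamma/\mu=\mathcal Q(v,\partial_xu)+\mu^{-1}\big(\|R\|_{L^2H^{-s}}^2+\gamma\|u\|_K^2\big),
$$
where
$$
\mathcal Q(v,f)=\sum_k\Big(e^{-\ell d_k}\|v_k-f_k\|^2+e^{d_k}\|v_k\|_k^2\Big).
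$$

For fixed $f$, this quadratic form is minimized at $v=mf$. The filter $m$ acts on mode $k$ by a real self-adjoint operator $m_k$ with $0\le m_k\le1$. Write $[f]^2=\sum_k[f_k]_k^2$ for the minimal value. Then $[\,\cdot\,]$ is a seminorm, and completing the square gives
$$
\mathcal Q(v,f)=[f]^2+\mathcal Q(v-mf,0). \tag{2.5}
$$
Keeping the first term of $\mathcal Q$ for $|k|\le N$ and the second for $|k|>N$ gives
$$
|v-\Pi f|_N^2\le\sum_k\rho^{2\nu_k}\|(v-\Pi f)_k\|^2\lesssim\mathcal Q(v,f). \tag{2.6}
$$
In particular, $|(m-\Pi)f|_N\lesssim[f]$.

**Lemma 2.4.** *For $k\ne0$ and $1\le r\le2$,*
$$
[G_k*\phi]_k\lesssim\rho^{-\nu_k}|k|^{2/r-2}\|\phi\|_{L^r},\qquad \mathbb E[\mathcal X_k]_k^2\lesssim\rho^{-2\nu_k}.
$$
*When $r=1$, $\phi$ may be a finite measure.*

*Proof.* Let $1/p=3/2-1/r$, so that $\|G_k\|_{L^p}\lesssim|k|^{1-2/p}=|k|^{2/r-2}$. If $d_k>0$, use the competitor $v_k=0$ and Young's inequality.

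If $d_k\le0$, put $\varsigma=e^{(1+\ell)d_k/2}$ and $\delta=\varsigma/k^2$. Let $G^\delta=G_k*\delta^{-1}1_{[0,\delta]}$. A shift of length at most $\delta$ changes $G_k$ by $O(|k|^{1-2/p}\varsigma^{1/2})$ in $L^p$. Therefore
$$
e^{-\ell d_k/2}\|G_k-G^\delta\|_{L^p}+e^{d_k/2}\big(\|G^\delta\|_{L^p}+k^{-2}\|(G^\delta)'\|_{L^p}\big)\lesssim|k|^{1-2/p}e^{(1-\ell)d_k/4}.
$$
Since $\ell\le1/3$, the exponential on the right is $O(\rho^{-\nu_k})$. Now use the competitor $v_k=G^\delta*\phi$.

For $\mathcal X_k$, take $p=2$ and replace Young's inequality by the Itô isometry. ∎

It follows that $[\mathcal X]=O_P(1)$ and $[\Pi_{N/2}\mathcal X]=o_P(1)$. It also follows that
$$
h^\circ:=(m-\Pi)\mathcal X
$$
is diagonal. The next lemma is the reason the optimizer selects this control. A bounded control can change the solution by order one, but it cannot appreciably lower the cost of regularizing it.

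**Lemma 2.5.** *Uniformly over $|h|_N\le\Lambda$, we have $\big[U[v^h]-\mathcal X\big]=o_P(1)$.*

*Proof.* If $|k|\le3N/2$, then $\nu_n+\nu_{k-n}\ge\min(|k|,2N-|k|)\ge|k|/3$. By Cauchy–Schwarz,
$$
|(hh')_k|\le\rho^{-|k|/6}\eta_h\eta_{h'},\qquad |k|\le3N/2. \tag{2.7}
$$

Apply Lemma 2.4 to (2.1). By (2.4), the modes with $\nu_k\ge N/2$ contribute $O_P(N\rho^{-N/2})$. For the other modes, write $y=y^h$ and
$$
v^2=X^2+\big((y-X)(y+X)+2hX\big)+2h(y-X)+h^2.
$$
We estimate the four terms using Theorem 2.3(1) and $\|X\|_{L^6L^2}=O_P(N^{1/2})$.

- Since $\mathbb E|(X^2)_k|^2\lesssim N$ for $k\neq0$, the first term contributes $O_P(N^{-1/2})$.
- The second is $O_P(N^{1/2+2\epsilon})$ in $L^{3/2}L^1$, and contributes $O_P(N^{-1/6+2\epsilon})$.
- The third is $O_P(N^{2\epsilon})$ in $L^{6/5}L^1$, and contributes $O_P(N^{-1/3+2\epsilon})$.
- By (2.7), the fourth contributes $O(\rho^{-N/12})$.

Finally, $|u_{0,k}|\lesssim N^{-2/5}$ on these modes. ∎

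**Lemma 2.6 (Competitors).** *Let $h^\sharp\in\mathcal H_{K_1}$ satisfy $\mathcal Q(h^\sharp,0)=O_P(1)$. With probability tending to one, there is a pair $(u,v^h)\in\mathcal H_K\times\mathcal H_{K_1}$ such that*
$$
J_\gamma(u,v^h)/\mu\le[\mathcal X]^2+\mathcal Q(h^\sharp,0)+o_P(1),\qquad |h-h^\circ-h^\sharp|_N=o_P(1).
$$

*Proof. Step 1: Choice of $v$.* Consider the map $h\mapsto(m-\Pi)U[v^h]+h^\sharp$. By (2.6) and Lemma 2.5, it preserves the ball of radius $C([\mathcal X]+1)+|h^\sharp|_N$.

The map is continuous. Indeed, (2.3) is an ordinary differential equation for $y-X$, so $(v^h)^2\in L^1L^1$ depends continuously on $h$, and Lemma 2.4 applies.

The map is also compact. Each coefficient $(U[v^h]-\mathcal X)_k$ is bounded in $W^{1,1}(0,T)$, and the stronger weight in (2.6) controls the Fourier tails.

Schauder's theorem gives a fixed point $h$. The function $v=v^h$ satisfies $v=mU[v]+h^\sharp$, so it lies in $\mathcal H_{K_1}$. By (2.5), (2.6) and Lemma 2.5, the stated bound on $h$ holds and
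$$
\mathcal Q(v,U[v])=[\mathcal X]^2+\mathcal Q(h^\sharp,0)+o_P(1).
$$

*Step 2: Choice of $u$.* Let $\varphi_\delta$ be a smooth mollifier supported in $(0,\delta)$, and put $H=H[v]$. The function $e^{-k^2t}1_{[0,T]}$ has variation at most $2$. A shift by $\delta$ therefore changes it by $O(\delta^{1/2})$ in $L^2$. For $L,j\ge1$, Young's inequality, the Itô isometry and (2.4) give $\|\Pi_LH\|_{L^2L^2}=O_P(NL^{1/2})$ and
$$
\|\Pi_L(H-\varphi_\delta*H)\|_{L^2L^2}+\delta^j\|\partial_t^j\Pi_L\varphi_\delta*H\|_{L^2L^2}=O_P(NL^{1/2}\delta^{1/2}). \tag{2.8}
$$

Take $u=\Pi_L\varphi_\delta*H$ with $\delta=L^{-5-2s}$. For $|k|\le L$, use (2.8) and $R=D-\int_0^t\partial_x^2D$. For $|k|>L$, use $D_k=-H_k$ and $R_k=-(u_0+W+\int_0^tv^2)_k$. This yields
$$
\|R\|_{L^2H^{-s}}+\|\partial_xD\|_\Gamma=O_P(NL^{1/2-s}),\qquad \|u\|_K=O_P(NL^{1/2}\delta^{-q}).
$$
Choose $L$ by $\gamma=L^{-2s-2q(2s+5)}$. Then
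$$
\|R\|_{L^2H^{-s}}^2+\|\partial_xD\|_\Gamma^2+\gamma\|u\|_K^2=O_P(N^2\gamma^{\ell_0})=o_P(\mu).
$$
We conclude using $\mathcal Q(v,\partial_xu)^{1/2}\le\mathcal Q(v,U[v])^{1/2}+\mu^{-1/2}\|\partial_xD\|_\Gamma$. ∎

### 2.4. Proof of Theorem 2.2

*Step 1: The control is bounded.* Lemma 2.6 with $h^\sharp=0$ gives
$$
\min J_\gamma/\mu\le[\mathcal X]^2+o_P(1).
$$
Let $(u,v)$ have excess $\mathcal E\le1$. Then $\|R\|_{L^2H^{-s}}^2=O_P(\mu)$, and (2.2) implies
$$
\begin{aligned}
|\Pi\partial_xD|_N^2&=O_P(\rho^NN^{2+2s}\mu)=o_P(1),\\
[\Pi_{N/2}^\perp\partial_xD]^2&\le\mu^{-1}\|\Pi_{N/2}^\perp\partial_xD\|_\Gamma^2=o_P(1).
\end{aligned}\tag{2.9}
$$
The control of $v$ is $h=(v-\Pi\partial_xu)+\Pi\partial_xD$. By (2.6), $|h|_N=O_P(1)$. Thus $v=v^h$, and Theorem 2.3 and Lemma 2.5 apply.

*Step 2: A matching lower bound.* Since $\partial_xu=U[v]+\partial_xD$,
$$
[\partial_xu]\ge[\Pi_{N/2}^\perp\partial_xu]\ge[\mathcal X]-[\Pi_{N/2}\mathcal X]-\big[U[v]-\mathcal X\big]-[\Pi_{N/2}^\perp\partial_xD].
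$$
The last three terms are $o_P(1)$. Combining this with (2.5) and the upper bound gives
$$
\min J_\gamma/\mu=[\mathcal X]^2+o_P(1),\qquad \mathcal Q(v-m\partial_xu,0)\le\mathcal E+o_P(1). \tag{2.10}
$$

*Step 3: Identification of the control.* We have
$$
h-h^\circ=(v-m\partial_xu)+(m-\Pi)(U[v]-\mathcal X)+m\Pi\partial_xD+m\Pi^\perp\partial_xD.
$$
By (2.6) and (2.10), the first term has norm at most $C\sqrt{\mathcal E}+o_P(1)$. The others are $o_P(1)$, by (2.6), Lemma 2.5 and (2.9). Theorem 2.3(2) gives the claimed estimate with $H[v]$ in place of $u$. Finally, $\|D\|_{L^2H^{-s}}=O_P(\mu^{1/2})$. ∎

## 3. The Controlled Galerkin System

Fix $a=15/32$, $b=1/16$ and $p_*=3.05$, and write $\tau=t-r$. We use Bony's decomposition $fg=f\prec g+f\circ g+f\succ g$ and the spaces $C^\theta=B^\theta_{\infty,\infty}$. For $\theta>0$, the standard estimates [1, Chapter 2] are
$$
\|f\prec g\|_{B^{-\theta}_{4,\infty}}\lesssim\|f\|_{L^4}\|g\|_{C^{-\theta}},\qquad \|f\succ g\|_{H^{\theta'-\theta}}\lesssim\|f\|_{H^{\theta'}}\|g\|_{C^{-\theta}}.
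$$
The second bound also holds for $f\circ g$ when $\theta'>\theta$.

### 3.1. Stochastic and Linear Estimates

A *cutoff* $\chi$ is the projection onto $M<|k|\le M'$, where $0\le M\le M'\le\infty$. Put $\langle\chi\rangle=(1+M)^{-\epsilon}$, so that $\chi(k)\lesssim\langle\chi\rangle|k|^\epsilon$. On functions of mean zero, $1$, $\Pi$ and $\Pi^\perp$ are cutoffs.

Multipliers of bounded variation are bounded on $L^4(\mathbb T)$. Hence cutoffs are uniformly bounded on $L^4$, and $\chi P_\tau$ has norm $O(\langle\chi\rangle\tau^{-\epsilon/2})$ on both $L^2$ and $L^4$. Define
$$
Y_\chi=\chi\mathcal G(X^2),\qquad V_{\chi\chi'}=\chi\mathcal G(XY_{\chi'}).
$$
We write $A\lesssim_{\mathbb E}B$ if $(\mathbb E|A|^p)^{1/p}\le C_pB$ for every finite $p$.

**Lemma 3.1.** *The following bounds are uniform in $N$, the cutoffs, $n\in\mathbb Z$ and $0\le r<t\le T$. Fields with no time argument are evaluated at $t$.*

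*(a) We have*
$$
\|X\|_{C^{-1/2-\epsilon}}\lesssim_{\mathbb E}1,\qquad \|Y_\chi\|_{C^{-2\epsilon}}\lesssim_{\mathbb E}\langle\chi\rangle,\qquad \|e_nY_\chi\|_{H^{-b}}\lesssim_{\mathbb E}\langle n\rangle^{-\epsilon}.
$$

*(b) If $F=Y_\chi Y_{\chi'}$ or $F=X\circ V_{\chi\chi'}$, then*
$$
\|V_{\chi\chi'}\|_{H^a}+\|F-\mathbb EF\|_{H^{-b}}\lesssim_{\mathbb E}\langle\chi\rangle\langle\chi'\rangle.
$$

*(c) The field $B_n=\chi\partial_xP_\tau(e_nX(r))$ satisfies*
$$
\|B_n\|_{L^4}\lesssim_{\mathbb E}\langle\chi\rangle\tau^{-0.81},\qquad \|B_n\|_{H^a}+\|X(t)\circ B_n\|_{H^{-b}}\lesssim_{\mathbb E}\langle\chi\rangle\tau^{-0.99}.
$$

*(d) The operator $f\mapsto X(t)\circ\chi\partial_xP_\tau(f\prec X(r))$ has norm $\lesssim_{\mathbb E}\langle\chi\rangle\tau^{-0.99}$ from $H^a$ to $H^{-b}$.*

*Proof.* See Appendix A. ∎

By translation invariance, the expectations in (b) do not depend on $x$. They are therefore annihilated by $\mathcal G$.

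Let $\mathcal K$ denote any nonnegative random factor with $\mathcal K\lesssim_{\mathbb E}1$ uniformly in its time arguments. It may change from line to line. Set
$$
\mathcal V_\theta f(t)=\int_0^t\mathcal K(t,r)\tau^{-\theta}f(r)\,dr.
$$
Suppose $1<p_1\le p_2<\infty$ and $0\le\theta<1+1/p_2-1/p_1$. Then, for some $\delta>0$ and all $\lambda\ge0$,
$$
\|e^{-\lambda t}\mathcal V_\theta f\|_{L^{p_2}}\le O_P(1)(1+\lambda)^{-\delta}\|e^{-\lambda t}f\|_{L^{p_1}}. \tag{3.1}
$$
To see this, remove $\mathcal K$ by Hölder's inequality with a large exponent, first in $r$ and then in $t$. The strict inequality on $\theta$ leaves room to apply Young's inequality. We use (3.1) in these cases:

| $\theta$ | Mapping property |
|---|---|
| $0.99$ | $L^{3/2}\to L^{3/2}$ |
| $0.81$ | $L^2\to L^{p_*}$ and $L^{6/5}\to L^{3/2}$ |
| $0.66$ | $L^{3/2}\to L^{p_*}$ |
| $0.501$ | $L^p\to L^3$, where $1/p=1/2+1/p_*$ |

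For a function $c$ of time, define
$$
\alpha_z=\|z\|_{L^4},\qquad \zeta_{z,c}=\|z\|_{H^a}+\|X\circ z-c\|_{H^{-b}},\qquad \|z\|_{X,c}=\|\alpha_z\|_{L^3}+\|\zeta_{z,c}\|_{L^{3/2}}.
$$
We omit $c$ when it is zero. Note that $\|X\circ f\|_{L^2}\le\mathcal K\|f\|_{H^{3/5}}$.

Let $f=\chi\mathcal G(2z\prec X+F)$. Heat smoothing, the embedding $H^{1/4}\subset L^4$ and Lemma 3.1(a),(d) give
$$
\begin{aligned}
\alpha_f&\le\langle\chi\rangle\big(\mathcal V_{0.81}\alpha_z+\mathcal V_{0.66}\|F\|_{H^{-b}}\big),\\
\zeta_f&\le\langle\chi\rangle\,\mathcal V_{0.99}\big(\|z\|_{H^a}+\|F\|_{H^{-b}}\big).
\end{aligned}\tag{3.2}
$$
The two closest exponent conditions here are $(5/4+b+\epsilon)/2<0.66$ and $(3/2+a+3\epsilon)/2<0.99$.

Since $a-1/2-\epsilon>-b$, the paraproduct estimates give, for any function $\beta$,
$$
2(X+Y_{\chi'}+\beta)z-2c=2z\prec X+F,\qquad \|F\|_{H^{-b}}\le\mathcal K\zeta_{z,c}+2\alpha_\beta\alpha_z. \tag{3.3}
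$$
For $f=\chi\mathcal GF$, heat smoothing also gives
$$
\alpha_f\lesssim\int_0^t\tau^{-1/2}\alpha_F\,dr,\qquad \alpha_f\le\langle\chi\rangle\mathcal V_{0.501}\alpha_F,\qquad \zeta_f\le\langle\chi\rangle\mathcal V_{0.81}\alpha_F. \tag{3.4}
$$

**Lemma 3.2.** *Let $|h|_N\le\Lambda$ and $\|\beta\|_{L^3L^4}\le\Lambda$. Suppose $\|z\|_{X,c}<\infty$ and*
$$
z=S+\chi\mathcal G\big(2(X+Y_{\chi'}+h+\beta)z\big).
$$
*Then $\|z\|_{X,c}\le O_P(1)\|S\|_{X,c}$. The same constant works on every interval $[0,t]\subset[0,T]$.*

*Proof.* Write $\alpha=\alpha_z$ and $\zeta=\zeta_{z,c}$. Since $\|h\|_{L^\infty}\lesssim\eta_h$, estimates (3.2)–(3.4) give
$$
\begin{aligned}
\alpha&\le\alpha_S+\mathcal T\alpha+\mathcal V_{0.81}\alpha+\mathcal V_{0.66}(\zeta+\alpha_\beta\alpha),\\
\zeta&\le\zeta_{S,c}+\mathcal V_{0.81}(\eta_h\alpha)+\mathcal V_{0.99}(\zeta+\alpha_\beta\alpha),
\end{aligned}
$$
where $\mathcal T\alpha=C\int_0^t\tau^{-1/2}\eta_h\alpha\,dr$.

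The term $\mathcal T$ is critical, so we treat it first. The Hardy–Littlewood–Sobolev inequality gives $\|\mathcal T\alpha\|_{L^3}\le C'\|\eta_h\alpha\|_{L^{6/5}}$. Divide $[0,T]$ into $O(1+\Lambda^2)$ intervals $I$ with $C'\|\eta_h\|_{L^2(I)}\le1/2$. Induction over these intervals shows that $\alpha\le f+\mathcal T\alpha$ implies $\|\alpha\|_{L^3}\le C_\Lambda\|f\|_{L^3}$. The same holds with the weight $e^{-\lambda t}$, because $e^{-\lambda t}\mathcal T\alpha\le\mathcal T(e^{-\lambda t}\alpha)$.

By (3.1), all remaining terms can be absorbed by choosing $\lambda=O_P(1)$ sufficiently large. ∎

The control acts mainly through the force
$$
g_h=\Pi(2hX+h^2).
$$
To estimate it, expand $hX=\sum_nh_ne_nX$ and use $\sum_n|h_n|A_n\le\eta_h(\sum_n\rho^{-\nu_n}A_n^2)^{1/2}$. Lemma 3.1(c), (3.1) and (2.7) then show that $f=\chi\mathcal G(g_h-g_{h'})$ satisfies
$$
\|f\|_X+\|f\|_{L^{p_*}L^4}\le O_P(\langle\chi\rangle)\,(1+|h|_N+|h'|_N)\,|h-h'|_N. \tag{3.5}
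$$
The same bound, without $\langle\chi\rangle$, holds for $\|\operatorname{av}(g_h-g_{h'})\|_{L^1}$.

### 3.2. Global Bounds for a Comparison Equation

We compare (2.3) with the unprojected Burgers equation
$$
\tilde y^h=P_t\Pi\partial_xu_0+X+\mathcal G\big((\tilde y^h)^2+g_h\big).
$$
Put $\tilde Y=Y_1$ and $\tilde V=V_{11}$, and write $\tilde y^h=X+\tilde Y+\tilde z^h$. The equation becomes
$$
\tilde z^h=\tilde S+\mathcal G\big(2(X+\tilde Y)\tilde z^h+(\tilde z^h)^2\big), \tag{3.6}
$$
where $\tilde S=P_t\Pi\partial_xu_0+2\tilde V+\mathcal G(\tilde Y^2+g_h)$. Let $\tilde c=2\mathbb E(X\circ\tilde V)$.

**Lemma 3.3.** *Equation (3.6) has a spatially smooth solution on $[0,T]$. Uniformly over $|h|_N\le\Lambda$,*
$$
\|\tilde z^h\|_{X,\tilde c}=O_P(1),\qquad \|\chi\tilde z^h\|_{L^{p_*}L^4}=O_P(\langle\chi\rangle),\qquad \|\tilde z^h-\tilde z^0\|_X\le O_P(1)\|\mathcal Gg_h\|_X.
$$

*Proof. Step 1: The linear part.* The function $\chi P_t\Pi\partial_xu_0$ is $O(\langle\chi\rangle t^{-0.31})$ in $L^4$ and $O(t^{-0.61})$ in $H^{3/5}$. With Lemma 3.1(b), (3.2) and (3.5), this gives
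$$
\|\tilde S\|_{X,\tilde c}=O_P(1),\qquad \|\chi\tilde S\|_{L^{p_*}L^4}=O_P(\langle\chi\rangle).
$$
Let $z_1$ solve $z_1=\tilde S+\mathcal G(2(X+\tilde Y)z_1)$. For fixed $N$, this is a linear parabolic equation with spatially smooth data. By Lemma 3.2, $\|z_1\|_{L^3L^4}=O_P(1)$.

*Step 2: The Cole–Hopf transform.* Let $\Theta$ solve
$$
(\partial_t-\partial_x^2)\Theta=2(X+\tilde Y+z_1)\partial_x\Theta+z_1^2\Theta,\qquad \Theta(0)=1.
$$
The maximum principle gives $\Theta\ge1$. Direct substitution shows that $\tilde z^h=z_1+\partial_x\Theta/\Theta$ solves (3.6).

Put $A(t)=\|z_1^2\Theta\|_{L^{3/2}(0,t;L^2)}$. Lemma 3.2 with $S=\mathcal G(z_1^2\Theta)$ gives $\|\partial_x\Theta\|_X\le O_P(1)A(t)$ on $[0,t]$.

Insert (3.3) into the Duhamel formula for $\Theta$. The operator $P_\tau$ maps $B^{-1/2-\epsilon}_{4,\infty}$ to $L^\infty$ with norm $O(\tau^{-0.4})$, and $H^{-b}$ to $L^\infty$ with norm $O(\tau^{-0.3})$. Since $0.4<2/3$ and $0.3<1/3$, Hölder's inequality gives $\|\Theta(t)\|_{L^\infty}\le1+O_P(1)A(t)$. Thus
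$$
\|\Theta(t)\|_{L^\infty}^{3/2}\le2+O_P(1)\int_0^t\|z_1\|_{L^4}^3\|\Theta\|_{L^\infty}^{3/2}\,dr.
$$
Gronwall's inequality yields $A(T)=O_P(1)$. Since $\Theta\ge1$, we obtain $\|\tilde z^h\|_{L^3L^4}=O_P(1)$.

*Step 3: The three estimates.* The first follows from Lemma 3.2 with $\beta=\tilde z^h/2$. For the second, apply $\chi$ to (3.6) and use (3.1)–(3.3). For the third, apply Lemma 3.2 to $\tilde w=\tilde z^h-\tilde z^0$, which solves
$$
\tilde w=\mathcal Gg_h+\mathcal G\big((2X+2\tilde Y+\tilde z^h+\tilde z^0)\tilde w\big). \tag{3.7}
$$
∎

### 3.3. Proof of Theorem 2.3

*Step 1: The equation for the difference.* After subtracting $X$, equation (2.3) is a finite-dimensional polynomial ODE with integrable coefficients. It has a unique maximal solution. Put $Y=Y_\Pi$ and $V=V_{\Pi\Pi}$, and write
$$
y^h=X+Y+z,\qquad \tilde z=\tilde z^h,\qquad w=z-\tilde z.
$$
Subtracting (3.6) gives
$$
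w=S+\Pi\mathcal G\big(2(X+Y+h+\tilde z+w/2)w\big), \tag{3.8}
$$
where
$$
\begin{aligned}
S={}&2(V-\tilde V)-\Pi^\perp\mathcal G\big(2(X+\tilde Y)\tilde z+\tilde z^2+\tilde Y^2\big)\\
&+\Pi\mathcal G\big(2(Y-\tilde Y)\tilde z+Y^2-\tilde Y^2\big)+2\Pi\mathcal G(hY)+2\Pi\mathcal G(h\tilde z).
\end{aligned}
$$

*Step 2: The source is small.* Let $c_0=2\mathbb E\big(X\circ(V-\tilde V)\big)$. We claim that $\|S\|_{X,c_0}=O_P(N^{-\epsilon})$.

We have $\tilde Y-Y=Y_{\Pi^\perp}$ and $\tilde V-V=V_{\Pi^\perp1}+V_{\Pi\Pi^\perp}$. So each of the first three terms of $S$ contains the cutoff $\Pi^\perp$. They obey the claimed bound by Lemmas 3.1 and 3.3 and (3.1)–(3.3).

For the fourth term, Lemma 3.1(a) gives $\|hY\|_{H^{-b}}\le N^{-\epsilon}\mathcal K\eta_h$, and (3.2) applies.

Split the fifth term at frequency $N/4$. The high-frequency part is $O_P(N^{-\epsilon})$ by the last two bounds in (3.4), since $\tilde z$ is $O_P(1)$ in $L^{p_*}L^4$. For the low-frequency part, we have
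$$
\Pi_{N/4}(h\tilde z)=\Pi_{N/4}\big(h\,\Pi_{N/4}^\perp\tilde z+(\Pi_{N/2}h)\,\Pi_{N/4}\tilde z\big). \tag{3.9}
$$
This is $O_P(N^{-\epsilon})$ in $L^{6/5}L^4$, by Lemma 3.3 and the bound $\|\Pi_{N/2}h\|_{L^\infty}\lesssim\rho^{-N/4}\eta_h$. Estimate (3.4) and the Hardy–Littlewood–Sobolev inequality complete the proof of the claim.

*Step 3: Global existence.* As long as $\|w\|_{L^3(0,t;L^4)}\le1$, Lemma 3.2 applies to (3.8) and gives
$$
\|w\|_{X,c_0}=O_P(N^{-\epsilon}) \tag{3.10}
$$
on $[0,t]$. With probability tending to one, the right side is less than $1/2$. By continuity, the bound then holds throughout the maximal interval. The resulting $L^3$ bound in time makes the right side of the quadratic ODE integrable, so the solution cannot blow up. Since $\|Y\|_{L^\infty}\lesssim N^{2\epsilon}\|Y\|_{C^{-2\epsilon}}$, part 1 follows.

*Step 4: Diagonal controls exert no force, apart from a spatial constant.* Fix $j\in\mathbb Z$. Then
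$$
(\mathcal Ig_{h^\circ})_j(t)=\sum_n\int_0^te^{-j^2\tau}\,h^\circ_n\,(2X_{j-n}+h^\circ_{j-n})\,dr.
$$
Its expectation vanishes unless $j=0$.

Both factors in a summand are linear images of white noise in time. The operator producing $h_n^\circ$ has Hilbert–Schmidt norm $O(\rho^{-\nu_n/2})$. The operator producing the other factor has norm at most $3\langle j-n\rangle^{-1}$, because $\|G_k\|_{L^1}\le1/|k|$. The centered summand is a double Wiener integral, and its standard deviation is at most a constant times the product of these norms. The sum thus has standard deviation $O_j(N^{-1})$, uniformly in $t$.

Hypercontractivity now gives $\|\Pi_M\mathcal Gg_{h^\circ}\|_X=o_P(1)$ for every fixed $M$. By (3.5), the remaining part is $O_P(M^{-\epsilon})$, uniformly in $M$. Hence $\|\mathcal Gg_{h^\circ}\|_X=o_P(1)$. A second use of (3.5) yields
$$
\|\mathcal Gg_h\|_X+\Big\|\int_0^t\operatorname{av}(g_h-\mathbb Eg_{h^\circ})\,dr\Big\|\le\mathfrak e. \tag{3.11}
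$$
Here and below, $\mathfrak e$ denotes a bound of the form $O_P(1)|h-h^\circ|_N+o_P(1)$. By Lemma 3.3 and (3.10),
$$
\|z-\tilde z^0\|_{X,c_0}\le\mathfrak e. \tag{3.12}
$$

*Step 5: Identification of the limit.* Let $Z^N$ solve the multiplicative heat equation with noise $\Pi W$ and initial value $e^{\Pi u_0}$. We use the classical fact that $\log Z^N\to u^*$ uniformly on $\overline\Omega$ in probability [4]. Its proof uses the mild formulation, Kolmogorov's criterion and the strict positivity of $Z$ [12, 17]. It applies to $\Pi$ because these projections are contractions on $L^2$ that converge strongly to the identity, and $\Pi u_0\to u_0$ uniformly.

By Itô's formula, $\tilde u=\log Z^N+(N+\frac12)t$ solves (1.1) with data $\Pi u_0$ and $\Pi\xi$. Hence $\partial_x\tilde u=\tilde y^0$. This function is $O_P(1)$ in $L^2H^{-s'}$ for every $s'>1/2$. By interpolation, it converges to $\partial_xu^*$ in $L^2H^{-s}$. Moreover,
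$$
y^h-\tilde y^0=(Y-\tilde Y)+(z-\tilde z^0),\qquad \|h\|_{L^2H^{-s}}\lesssim N^{-s}\Lambda.
$$
Together with (3.12) and (2.4), these prove part 2 for $v^h$ and for the nonzero modes of $H[v^h]$.

The zero mode of $H[v^h]-\tilde u$ is the time integral of $\operatorname{av}\big((v^h)^2-(\tilde y^0)^2\big)$. Paraproducts have mean zero, and so does $X(Y-\tilde Y)$. The integrand is therefore the spatial mean of
$$
g_h+2X\circ(z-\tilde z^0)+(Y^2-\tilde Y^2)+2(Yz-\tilde Y\tilde z^0)+\big(z^2-(\tilde z^0)^2\big)+2h(Y+\tilde z+w).
$$
Subtract $c_1=\mathbb E\operatorname{av}(g_{h^\circ})+2c_0+\mathbb E(Y^2-\tilde Y^2)$. The centered contribution of $g_h$ is bounded by (3.11). The other terms are bounded by $\mathfrak e$ in $L^1(0,T)$, by Lemma 3.1, (3.9), (3.10) and (3.12). Part 2 follows with
$$
c(t)=(N+\tfrac12)t+\int_0^tc_1\,dr.
$$
∎

### 3.4. The Required Optimization Accuracy

The next result shows that the size of the minimal loss alone does not determine the limit. The matching bounds in (2.10) are needed.

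**Proposition 3.4.** *Let Assumption H hold with $\psi_k=\sigma|k|$. For every $\kappa>0$, there are pairs satisfying*
$$
J_\gamma(u,v)\le(1+\kappa)\min J_\gamma+o_P(\mu)
$$
*for which $v$ does not converge in probability to $\partial_xu^*$ in $L^2H^{-s}$.*

*Proof.* Put $f=m_{N-1}\mathcal X_{N-1}$ and $h^\sharp=\theta(fe_N+\bar fe_{-N})$, where $\theta>0$. The numbers $d_{N-1}$ and $d_N$ are bounded, so $\mathcal Q(h^\sharp,0)\le C\theta^2[\mathcal X]^2$. Choose $C\theta^2=\kappa$. By (2.10), the pair $(u,v^h)$ of Lemma 2.6 has the required loss.

Since $X+h^\circ=m\mathcal X$, the first Fourier coefficient of $g_{h^\circ+h^\sharp}-g_{h^\circ}$ is
$$
2\theta\big(|f|^2+\bar f\,m_{N+1}\mathcal X_{N+1}\big).
$$
Its expectation is $2\theta\,\mathbb E|f|^2$. The kernel of $m_{N-1}$ is a positive Neumann Green function, bounded below by a multiple of $N^2$ when $|t-r|\le N^{-2}$. The covariance formula in Appendix A then gives $\mathbb E|f(t)|^2\gtrsim1$ for $t\ge2N^{-2}$.

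After integration in time, the fluctuations vanish as in Step 4 above. With (3.5), this gives $\|\mathcal Gg_h\|_X\ge c\theta-o_P(1)$ for some constant $c>0$.

Suppose that $v^h\to\partial_xu^*$ in probability. By (3.10), the difference $\tilde w=\tilde z^h-\tilde z^0$ is then $o_P(1)$ in $L^2H^{-s}$. Interpolation with its $L^{p_*}L^4$ bound gives $\|\Pi_M\tilde w\|_X=o_P(1)$ for every fixed $M$. Applying $\Pi_M^\perp$ to (3.7) gives $\|\Pi_M^\perp\tilde w\|_X=O_P(M^{-\epsilon})$. Hence $\|\tilde w\|_X=o_P(1)$. Equation (3.7) now forces $\|\mathcal Gg_h\|_X=o_P(1)$, a contradiction. ∎

## 4. The Discretized Problem

The single-field method needs no coupling norm. Fix a uniform time grid with step $\Delta t$. Let $\Phi$ be spanned by the functions $\phi(t)e_k(x)$, where $|k|\le N$ and $\phi$ is continuous and piecewise linear with $\phi(T)=0$.

Let $\mathsf A$ denote averaging over each grid interval. Restricting the dual norm in (1.2) to $\Phi$ gives the problem
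$$
\min_{u\in\mathcal H_{K_1}}\ \|\mathsf A\Pi R(u,\partial_xu)\|_{L^2H^{-s}}^2+\gamma\|u\|_{K_1}^2. \tag{4.1}
$$
Minimizers exist as in Proposition 2.1, since $\partial_x:\mathcal H_{K_1}\to C(\overline\Omega)$ is compact.

**Theorem 4.1.** *Let $s>1/2$, and let $K_1$ be given by (H2) with $\psi_k=\sigma k^2$. Take $\gamma=e^{-\sigma(N+1)^2}$ and $\Delta t\le\gamma^4$. There are deterministic functions $c_N$ such that, uniformly over all minimizers of (4.1),*
$$
\operatorname{Err}_{c_N}(u,\partial_xu)=o_P(1)\qquad\text{as }N\to\infty.
$$

*Proof. Step 1: The minimal loss.* Let $y^0$ solve (2.3) with zero control. The function $\Pi H[y^0]$ has gradient $y^0$, and its projected residual vanishes. Use the competitor $\varphi_\delta*\Pi H[y^0]$ with $\delta=e^{-\sigma N}$. By (2.8), its loss is
$$
O_P(N^C)\big(\delta+e^{-2\sigma N}\delta^{-1}\big).
$$
With probability tending to one, the minimum is therefore at most $e^{-3\sigma N/4}$.

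*Step 2: The control of a minimizer.* A minimizer satisfies $\|u\|_{K_1}\le\gamma^{-1/2}$, so each $R_k+W_k$ has variation $O(\gamma^{-1})$. Consequently,
$$
\|(1-\mathsf A)\Pi R\|_{L^2H^{-s}}=O_P(\Delta t^{1/2}\gamma^{-1})=O_P(\gamma).
$$
It follows that $\|\Pi R\|_{L^2H^{-s}}^2=O_P(e^{-3\sigma N/4})$.

The control of $v=\partial_xu$ is $h=\Pi\partial_xD+\Pi^\perp\partial_xu$. With $\rho=e^{\sigma/2}$, estimate (2.2) gives
$$
|h|_N^2\lesssim\rho^NN^{2+2s}\|\Pi R\|_{L^2H^{-s}}^2+N^2\gamma\|u\|_{K_1}^2=o_P(1).
$$
Apply Theorem 2.3(2) with $h^\circ=0$. Finally, $u-H[v]=\Pi D+\Pi^\perp u-\Pi^\perp H[v]$ is $o_P(1)$ in $L^2H^{-s}$, by the preceding bounds and (2.4). ∎

The required time step is very small. Theorem 4.1 establishes consistency and is not a complexity bound.

## 5. Conclusion

For the KPZ equation on the circle, the variational solution concept of [2] agrees with the Cole–Hopf solution under Assumption H. The loss uses only the unrenormalized equation and fixed Hilbert norms. Stability in terms of the residual is replaced by stability in terms of the normalized excess over the minimal loss.

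Analyticity of $K_1$ is used to keep the transition between resolved and suppressed frequencies within a bounded number of modes. For a kernel $K_1$ of finite spatial smoothness and a Sobolev coupling norm, this transition occupies order $N$ modes, and our bound on the control is lost. We do not treat that case, the isotropic space-time residual norm, or the $\Phi^4_3$ equation. Nor do we prove that a particular optimization algorithm reaches the required accuracy.

## Appendix A. Auxiliary Proofs

We prove Lemma 3.1. All fields lie in the first four Wiener chaoses. By hypercontractivity and Besov embedding, second moment bounds suffice. For $|l|\le N$, the covariance of $X_l$ is
$$
C_l(t,r)=\tfrac12\big(e^{-l^2|t-r|}-e^{-l^2(t+r)}\big),
$$
and $C_l=0$ otherwise. It is nonnegative and even in $l$. We write $\diamond$ for the Wick product.

### A.1. A Cancellation

Let $\omega(k,l)\in[0,1]$ equal $1$ whenever $|l|\ge C\langle k\rangle$. The weights arising from resonant products and paraproducts below have this property. Define
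$$
\Sigma_k(t,r)=\sum_l\omega(k,l)\chi(k+l)G_{k+l}(\tau)C_l(t,r).
$$
We claim that
$$
|\Sigma_k(t,r)|\lesssim\langle\chi\rangle\langle k\rangle\tau^{-(1+\epsilon)/2}e^{-ck^2\tau}. \tag{A.1}
$$

The sequence $F(j)=\chi(j)G_j(\tau)$ is odd. Its supremum and total variation are $O(\langle\chi\rangle\tau^{-(1+\epsilon)/2})$.

There are $O(\langle k\rangle)$ terms with $|l|<C\langle k\rangle$. We bound each absolutely, using $(k+l)^2+l^2\ge k^2/2$ to extract the exponential.

For the remaining terms, pair $l$ with $-l$. This produces $C_l\big(F(l+k)-F(l-k)\big)$. The sum of the absolute differences is at most $2|k|$ times the variation of $F$, and $C_l\le e^{-k^2\tau}$. This proves (A.1).

### A.2. Parts (a) and (b)

We bound each cutoff by $\langle\chi\rangle|k|^\epsilon$ and suppress the factors $\langle\chi\rangle$.

Say that a spatially stationary field in a fixed chaos has *order* $\theta$ if its Fourier coefficients have Wiener kernels $a_k(t)$, not necessarily symmetrized, such that
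$$
\big\langle|a_k(t)|,|a_k(r)|\big\rangle\lesssim\langle k\rangle^{-\theta}e^{-ck^2|t-r|}.
$$
Then $X$ has order $0$. Applying $\mathcal G$ raises the order by $2$. A cutoff lowers it by at most $2\epsilon$, and by (A.1) so does integration against $\Sigma_k$.

Suppose $A$ and $B$ have orders $\theta_1$ and $\theta_2$. Integrating in both time variables bounds the corresponding inner product for $\mathcal G(A\diamond B)$ by a constant times
$$
e^{-c'k^2|t-r|}\sum_{k_1+k_2=k}\frac{\langle k_1\rangle^{-\theta_1}\langle k_2\rangle^{-\theta_2}}{k_1^2+k_2^2},\qquad k\neq0. \tag{A.2}
$$
Thus $Y_\chi$ has order $1-2\epsilon$. This proves (a), where the last bound uses
$$
\sum_j\langle j\rangle^{-2b}\langle j-n\rangle^{-1+2\epsilon}\lesssim\langle n\rangle^{-2b+2\epsilon}.
$$

Next,
$$
(XY_{\chi'})_k=(X\diamond Y_{\chi'})_k+2\int_0^t\Sigma_k(t,r)X_k(r)\,dr.
$$
By (A.1) and (A.2), both chaos components of $V_{\chi\chi'}$ have order $2-4\epsilon$. This gives its $H^a$ bound.

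It remains to show that each nonconstant chaos component of $Y_\chi Y_{\chi'}$ and $X\circ V_{\chi\chi'}$ has Fourier variance $O(\langle k\rangle^{-1+4\epsilon})$. This suffices because $4\epsilon<2b$.

For the Wick products, the variances are bounded by
$$
\sum_{k_1+k_2=k}\big(\langle k_1\rangle\langle k_2\rangle\big)^{-1+2\epsilon}\qquad\text{and}\qquad\sum_{\langle k_2\rangle\gtrsim\langle k\rangle}\langle k_2\rangle^{-2+4\epsilon}.
$$
Both sums have the required size. In $X\circ\chi\mathcal G(X\diamond Y_{\chi'})$, contracting the two displayed copies of $X$ gives $\int_0^t\Sigma_k\,(Y_{\chi'})_k\,dr$. This has order $1-4\epsilon$.

Two contractions remain. Each has the form
$$
\sum_{k_1+k_2=k}\iint A_{k_1k_2}(r,r')\,X_{k_1}(r)\diamond X_{k_2}(r')\,dr\,dr',
$$
so its variance is at most $C\sum\|A_{k_1k_2}\|_{L^1}^2$. Set
$$
I(k,n)=\sum_{l\ne0}(|k|+|l|)^{-1+\epsilon}(|n|+|l|)^{-1+\epsilon}\lesssim(\langle k\rangle+|n|)^{-1+2\epsilon}.
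$$

The first contraction pairs the outer $X$ with a factor inside $Y_{\chi'}$. Integration in time gives
$$
\|A_{k_1k_2}\|_{L^1}\lesssim\sum_{l\ne0}\frac{|k+l|^{1+\epsilon}}{(k+l)^2+l^2}\cdot\frac{|k_2+l|^{1+\epsilon}}{(k_2+l)^2+l^2}\lesssim I(k,k_2).
$$

The second is the single contraction in $Y_\chi Y_{\chi'}$. With $j=k_1+l$ and $j'=k_2-l$ both nonzero, it gives
$$
\|A_{k_1k_2}\|_{L^1}\lesssim\sum_l\frac{|jj'|^{1+\epsilon}}{j^2+j'^2}\Big(\frac1{j^2+l^2}+\frac1{j'^2+l^2}\Big)\lesssim I(k,k_1)+I(k,k_2).
$$
Since $\sum_nI(k,n)^2\lesssim\langle k\rangle^{-1+4\epsilon}$, part (b) follows.

### A.3. Parts (c) and (d)

For $\theta\ge0$,
$$
\sum_j\chi(j)|j|^{2\theta}|G_j(\tau)|^2\lesssim\langle\chi\rangle^2\tau^{-3/2-\theta-\epsilon}. \tag{A.3}
$$
We have $B_n=\sum_j\chi(j)G_j(\tau)X_{j-n}(r)e_j$. Taking $\theta=0$ and $\theta=a$ in (A.3) proves its $L^4$ and $H^a$ bounds.

The expectation of $X(t)\circ B_n$ is $\Sigma_n(t,r)e_n$. The $k$th coefficient of its second chaos has variance at most
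$$
C\sum_{\langle j\rangle\gtrsim\langle k\rangle}\chi(j)|G_j(\tau)|^2.
$$
Estimate (A.1), together with (A.3) for $\theta=1/2-b$, therefore gives
$$
\mathbb E\|X(t)\circ B_n\|_{H^{-b}}^2\lesssim\langle\chi\rangle^2\tau^{-2+b-\epsilon}.
$$
This proves (c).

For (d), replace $e_nX(r)$ by $e_n\prec X(r)$. Only frequencies $|j|\gtrsim|n|$ now occur, so the last estimate gains a factor $e^{-cn^2\tau}$. The expected squared Hilbert–Schmidt norm from $H^a$ to $H^{-b}$ is thus bounded by a constant times
$$
\langle\chi\rangle^2\tau^{-2+b-\epsilon}\sum_n\langle n\rangle^{-2a}e^{-cn^2\tau}\lesssim\langle\chi\rangle^2\tau^{-5/2+a+b-\epsilon}.
$$
Since $5/2-a-b+\epsilon<1.98$, part (d) follows. ∎
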